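# On the Prior Knowledge Needed to Learn LTL Objectives in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin showed that, in an unconstrained environment, a linear temporal logic (LTL) objective is PAC-learnable only if it has a finite horizon. Later algorithms avoid this result by constraining the environment, most often through a lower bound $p_{\min}$ on its nonzero transition probabilities. We determine which constraints work. Our setting is an arbitrary class of communicating MDPs on fixed finite state and action sets, with at least two actions and with formulas that may mention both states and actions.

We prove that every LTL objective is learnable on the class if and only if every ratio of products of transition probabilities is uniformly continuous on it, in a distance determined by the access model. For semialgebraic classes we prove a trichotomy. If the class has a positive $p_{\min}$, the worst-case sample complexity is at most doubly exponential in the formula size. Otherwise it is either triply exponential, with matching upper and lower bounds, or infinite. Among these classes, a positive $p_{\min}$ is therefore not needed for learnability, but it is necessary and sufficient for a sample complexity polynomial in the size of the formula's automaton.

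## 1 Introduction

A guarantee for a reinforcement-learning algorithm concerns an objective and a set of environments. The agent must perform nearly optimally in each of these environments, after a number of interactions that is fixed in advance.

**Specifying Prior Knowledge.** What the designer knows about the environment can be expressed as a class $\mathcal C$ of Markov decision processes (MDPs). The designer may know the transition graph, bounds on some probabilities, or a model with a few unknown parameters. Classes described by polynomial equations and inequalities are called *semialgebraic*.

### 1.1 The Impossibility Theorem

Yang et al. [2022] took $\mathcal C$ to contain all MDPs and classified the formulas. An LTL formula is then PAC-learnable exactly when a bounded prefix of the trajectory decides it. Alur et al. [2022] independently proved an impossibility result for safety objectives.

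One remedy that Yang et al. propose is to know more about the environment. This raises the transposed question: if we want all of LTL, on which classes does their impossibility result persist?

### 1.2 Trouble with Rare Transitions

The counterexamples of Yang et al. hide a transition of tiny probability, so that the agent cannot discover the graph. Revealing the graph does not remove the difficulty. A formula can make two rare events compete and ask the agent to predict the winner. The answer depends on a ratio of two small numbers, which a bounded sample cannot estimate. We call this a *race*.

**Our Results.** In communicating MDPs, with formulas over states and actions, races are the only obstacle to learning all of LTL. Some classes with arbitrarily rare transitions have no races. An example is a gridworld with a reset action and one unknown slip probability in $(0,1)$. However, *every* semialgebraic class of communicating MDPs with arbitrarily rare transitions needs at least triply exponentially many samples in the formula size, in the worst case over formulas.

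### 1.3 Relation to Earlier Work

Earlier work gives sufficient conditions of three kinds.

- **A minimum probability.** This is assumed by Brázdil et al. [2014], Ashok et al. [2019], Voloshin et al. [2022] and, for certification, Akshay et al. [2026]. We show in what sense it is necessary.
- **A time scale.** Fu and Topcu [2014], Perez et al. [2024] and Svoboda et al. [2024] use parameters that depend on the objective as well as on the environment. Our condition concerns the environment alone.
- **Structure.** Known graphs [Meggendorfer et al., 2024] and parametric models [Schnitzer et al., 2026] give tighter confidence sets. We determine when such structure suffices by itself.

We know of no earlier exact condition of this kind, and of no earlier version of the trichotomy.

Several of our tools are classical. The forest formula of Freidlin and Wentzell [1984] underlies the perturbation bounds of Solan [2003] and Chatterjee [2012], and the $p_{\min}$ case of our trichotomy essentially follows from those bounds. Comparing products of vanishing probabilities is a familiar way to study limits of Markov chains [Oliu-Barton, 2014; Betz and Le Roux, 2016; Freidlin and Koralov, 2017]. Checking a long word at a random address comes from the 2EXPTIME-hardness proof of Courcoubetis and Yannakakis [1995]. We also use the fair coin of von Neumann [1951] and the Bernoulli race of Dughmi et al. [2017].

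### 1.4 Contributions

For classes of communicating MDPs and formulas over states and actions, we give:

- A necessary and sufficient condition for all LTL objectives to be learnable, both with a generative model and by reinforcement learning (Theorem 1).
- A decidable trichotomy for semialgebraic classes, including a tight triply exponential bound (Theorem 2).
- A classification of known transition graphs, and a class that separates the two access models (Section 5.3).

## 2 Preliminaries

### 2.1 Markov Processes

Fix finite sets $S$ and $A$ with $|A|\ge2$, and an initial state $s_0$. An *edge* is a triple $e=(s,a,s')$. We identify an MDP with its vector $P$ of edge probabilities, and $\|\cdot\|$ denotes the maximum norm.

The *graph* of $P$ is the set of edges with $P(e)>0$. The MDP is *communicating* if every state can reach every other in this graph. An MDP whose states are all reachable becomes communicating when a reset action is added.

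For a finite sequence $u$ of edges, not necessarily a path, $P(u)$ is the product of their probabilities. The empty product is $1$.

A *class* $\mathcal C$ is a nonempty set of MDPs on $(S,A,s_0)$. We write $p_{\min}(\mathcal C)$ for the infimum of the nonzero probabilities in its members. Constants in asymptotic notation may depend on $\mathcal C$.

### 2.2 LTL Objectives

Formulas use Boolean connectives and $\mathsf X,\mathsf U,\mathsf F,\mathsf G$. There is one proposition for each state and each action. Position $t$ of a run satisfies the propositions of its $t$-th state and action. The size $|\phi|$ is the number of distinct subformulas.

Policies may be randomized and history-dependent. We write $V^\pi_P(\phi)$ for the satisfaction probability and $V_P^*(\phi)$ for its maximum over policies.

Labels on state–action pairs follow Yang et al. [2023], whereas Yang et al. [2022] label only states. Our upper bounds cover both conventions. So do our lower bounds if, throughout the class, two consecutive states determine the action between them, because action propositions are then definable. Some visibility of actions is needed: if all actions have the same effect and formulas cannot see them, every policy is optimal.

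### 2.3 Learning on a Class

With a *generative model*, an algorithm may sample a successor of any state–action pair. In *reinforcement learning*, it must continue from its current state or reset to $s_0$.

Fix one of these access models. Let $N_{\mathcal C}(\phi,\epsilon,\delta)$ be the least number of samples with which some algorithm, given $\mathcal C$ and $\phi$, returns an $\epsilon$-optimal policy with probability at least $1-\delta$ in every $P\in\mathcal C$. The formula is *learnable on* $\mathcal C$ if this number is finite for all $\epsilon,\delta\in(0,1)$.

Each access model has a vector $\Phi(P)$ of directly observable probabilities:

- With a generative model, $\Phi(P)=P$.
- In reinforcement learning, $\Phi(P)$ lists $P(u)$ for all paths $u$ from $s_0$ of length at most $|S|$, including those of probability zero.

Put $d(P,P')=\|\Phi(P)-\Phi(P')\|$. The *transcript* of an algorithm consists of its samples and its random seed.

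**Lemma 1.**

1. For $\eta\in(0,1]$, $O(\eta^{-2}\log(2/\delta))$ samples from $P\in\mathcal C$ suffice to find $\hat P\in\mathcal C$ with $d(P,\hat P)\le\eta$, with probability at least $1-\delta$.
2. The transcripts of an $N$-sample algorithm in $P$ and $P'$ have total variation distance at most $N|S|\,\|P-P'\|$.
3. If $d(P_j,P'_j)\to0$, the distance between its transcripts in $P_j$ and $P'_j$ tends to $0$.

The proof is in Appendix A.

## 3 Races

### 3.1 Definition

For edge sequences $u$ and $v$, let

$$\rho_{u,v}(P)=\frac{P(u)}{P(u)+P(v)},\qquad\text{with } 0/0=0 .$$

**Definition 1.** The pair $(u,v)$ is a *race* of $\mathcal C$ if $\rho_{u,v}$ is not uniformly continuous on $\mathcal C$ with respect to $d$. A class with no race is *race-free*.

The function $\rho_{e,e}$ equals $1/2$ when $P(e)>0$ and $0$ otherwise. A hidden transition is therefore a special case of a race. In a race-free class, all sufficiently close members have the same graph.

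### 3.2 Intuition of the Problem

Take three states. From every state, every action leads to $s_1$ with probability $p$, to $s_2$ with probability $q$, and otherwise to $s_0$. Here $p,q\in(0,1/4]$. The graph is known, and the environment mixes in one step.

For an action $b$, the formula $b\leftrightarrow(\neg s_2\,\mathsf U\,s_1)$ asks the agent to predict, with its first action, which rare state will occur first. No bounded sample separates $(p,q)=(\eta,2\eta)$ from $(2\eta,\eta)$ for all $\eta$. So the formula is not learnable.

Knowing that $p^2\le q\le2p^2$ settles this prediction. But it leaves a race between two occurrences of the first transition and one of the second. Knowing that $q=p^2$ removes all races, and we will see that it still leaves a triply exponential sample complexity.

## 4 Learnability on a Class of Environments

**Theorem 1.** *Let $\mathcal C$ be a class of communicating MDPs. In either access model, every LTL formula is learnable on $\mathcal C$ if and only if $\mathcal C$ is race-free. If $\mathcal C$ has a race, then for all $\epsilon,\delta\in(0,1/2)$ some formula $\phi$ has $N_{\mathcal C}(\phi,\epsilon,\delta)=\infty$.*

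### 4.1 Proof of Theorem 1: Forward Direction

The class is given to us, so we cannot design a hard MDP. We design a formula that makes the agent simulate one inside the given environment, after betting on the outcome.

#### Bets

Fix an action $b$. The formula

$$\mathrm{ret}(\chi)=\mathsf X\big(\neg s_0\,\mathsf U\,(s_0\wedge\chi)\big)$$

says that $\chi$ holds at the next visit to $s_0$. Define

$$\mathrm{bet}(\phi_0,\phi_1)=(\neg b\wedge\mathrm{ret}(\phi_0))\vee(b\wedge\mathrm{ret}(\phi_1)).$$

**Lemma 2.** *Let $P_0,P_1$ be communicating, with $V^*_{P_i}(\phi_i)\ge V^*_{P_i}(\phi_{1-i})+\gamma$ for $i=0,1$, and let $\epsilon<\gamma/2$. Suppose an algorithm returns an $\epsilon$-optimal policy for $\mathrm{bet}(\phi_0,\phi_1)$ with probability at least $1-\delta$ in both MDPs. Then its two transcripts have total variation distance at least $1-2\delta$.*

*Proof.* The agent can return to $s_0$ almost surely, so the optimal value in $P_i$ is at least $V^*_{P_i}(\phi_i)$. A policy that starts with $b$ with probability $x$ has value at most
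$$xV^*_{P_i}(\phi_1)+(1-x)V^*_{P_i}(\phi_0).$$
Thus $\epsilon$-optimality requires $x>1/2$ in $P_1$ and $x<1/2$ in $P_0$. The event that the output has $x>1/2$ has probability at least $1-\delta$ in $P_1$ and at most $\delta$ in $P_0$. ∎

The bet is the first action, so a policy that keeps learning after deployment gains nothing.

#### Programs

A *program* is a finite set of locations, one of them initial. Each location has one of three types.

- A *choice* has a nonempty set of successors, from which the agent selects.
- A *toss* moves to one of two successors, each with probability $1/2$.
- A *test* of an edge $e$ moves to a *hit* successor with probability $P(e)$, and otherwise to a *miss* successor.

Given $P$, a program is itself an MDP. For a formula $\psi$ whose propositions are locations, let $W_P(\psi)$ be its optimal value in this MDP.

**Lemma 3.** *Fix a program and an edge $f$. For every formula $\psi$ over locations there is a formula $\widehat\psi$ over states and actions such that*
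$$V_P^*(\widehat\psi)=W_P(\psi)$$
*for every communicating $P$ with $0<P(f)<1$. Its size is $O(|\psi|)$, with a constant that depends on the program.*

The agent announces locations through its actions at $s_0$, and $\widehat\psi$ checks the announcements. Appendix B gives the proof.

#### Conclusion

Let $(u,v)$ be a race and let $\epsilon,\delta<1/2$. There are sequences $P_j,P'_j\in\mathcal C$ with $d(P_j,P_j')\to0$ along which the values of $\rho_{u,v}$ stay apart. Pass to a subsequence on which their graphs are constant, say $G$ and $G'$, and on which $\rho_{u,v}(P_j)\to r$ and $\rho_{u,v}(P'_j)\to r'\neq r$.

*Case $G\ne G'$.* By symmetry, assume $(s,a,s')\in G\setminus G'$. Take
$$\phi_1=\mathsf F(s\wedge a\wedge\mathsf Xs'),\qquad \phi_0=\mathsf{GF}(s\wedge a)\wedge\neg\phi_1 .$$
Their optimal values are $1$ and $0$ in $P_j$, and $0$ and $1$ in $P'_j$. Lemma 2 applies with $\gamma=1$.

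*Case $G=G'$.* Since $P_j\ne P'_j$, some state–action pair has two successors in $G$. Let $f$ be one of its edges in $G$. Moreover, $P(u)+P(v)>0$ for MDPs with this graph, since otherwise $r=r'=0$.

Consider the following routine. Toss a coin to select $u$ or $v$, and test the selected edges in order. If all tests hit, the selected sequence wins. At the first miss, start again. The routine ends almost surely, and $u$ wins with probability $\rho_{u,v}(P)$.

By symmetry, assume $r>r'$. Our program runs the routine $h$ times. It enters an absorbing location $\mathit{yes}$ if $u$ wins more than $h(r+r')/2$ times, and an absorbing location $\mathit{no}$ otherwise.

Fix $\gamma\in(2\epsilon,1)$. By the law of large numbers, we can fix $h$ so that, for all large $j$, the probability of $\mathit{yes}$ is at least $(1+\gamma)/2$ in $P_j$ and at most $(1-\gamma)/2$ in $P'_j$. By Lemma 3, Lemma 2 applies to $\phi_1=\widehat{\mathsf F\,\mathit{yes}}$ and $\phi_0=\widehat{\mathsf F\,\mathit{no}}$.

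In both cases, a learner for $\mathrm{bet}(\phi_0,\phi_1)$ with a finite sample bound would have transcripts at distance at least $1-2\delta$ for all large $j$. This contradicts Lemma 1(3). ∎

### 4.2 Proof of Theorem 1: Reverse Direction

Every $\phi$ has a deterministic parity automaton with $Q\le2^{2^{O(|\phi|)}}$ states [Vardi and Wolper, 1994; Piterman, 2007]. Its product with $P$ has $m=|S|Q$ states and a deterministic memoryless optimal policy [Chatterjee et al., 2004].

Let $\Pi_\phi$ be the finite set of policies induced by deterministic memoryless product policies. This set does not depend on $P$, and it contains an optimal policy for each $P$.

**Lemma 4.** *For each $\pi\in\Pi_\phi$ and graph $G$, there are sequences $(u_i)_{i\in I}$ of at most $m$ edges of $G$, with $1\le|I|\le|S|^m$, and a set $J\subseteq I$, such that every $P$ with graph $G$ satisfies*

$$V^\pi_P(\phi)=\frac{\sum_{i\in J}P(u_i)}{\sum_{i\in I}P(u_i)}.\tag{1}$$

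*Proof.* In the product chain under $\pi$, each positive transition probability is $P(e)$ for an edge $e\in G$. The graph determines the bottom components and which of them accept. If the initial state lies in a bottom component, the value is constantly $0$ or $1$, and a single empty sequence suffices.

Otherwise, a *forest* selects one outgoing transition at each transient state without forming a cycle. Its weight is the product of the selected probabilities. By the forest formula [Freidlin and Wentzell, 1984, Chapter 6, Lemma 3.3], the probability of first entering the recurrent states at $z$ is the weight of the forests that lead the initial state to $z$, divided by the weight of all forests. Sum over $z$ in accepting components. ∎

Let $\mathcal C$ be race-free. Close members have the same graph, so they share the representation (1). Each term of (1) can be written as

$$\frac{P(u_i)}{\sum_kP(u_k)}=\Big(1+\sum_{k\ne i}\frac{\rho_{u_k,u_i}(P)}{1-\rho_{u_k,u_i}(P)}\Big)^{-1}.$$

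As a function of the $\rho$-values, the right side extends continuously to the closed unit cube. Hence $P\mapsto V_P^\pi(\phi)$ is uniformly continuous on $\mathcal C$. Since $\Pi_\phi$ is finite, some $\eta\in(0,1]$ satisfies

$$d(P,P')\le\eta\ \Longrightarrow\ |V_P^\pi(\phi)-V_{P'}^\pi(\phi)|\le\epsilon/2\tag{2}$$

for all $P,P'\in\mathcal C$ and $\pi\in\Pi_\phi$.

Find $\hat P$ by Lemma 1(1), and return a policy in $\Pi_\phi$ that is optimal for $\hat P$. If $d(P,\hat P)\le\eta$, two applications of (2) show that it is $\epsilon$-optimal for $P$. Therefore

$$N_{\mathcal C}(\phi,\epsilon,\delta)=O(\eta^{-2}\log(2/\delta)).\tag{3}$$

This completes the proof. This direction did not use communication. ∎

## 5 Sample Complexity on Semialgebraic Classes

A class is semialgebraic if it is defined by a finite Boolean combination of polynomial inequalities in the edge probabilities. Let

$$N_{\mathcal C}(n)=\max_{|\phi|\le n}N_{\mathcal C}(\phi,\tfrac1{10},\tfrac1{10}).$$

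**Theorem 2.** *Let $\mathcal C$ be a semialgebraic class of communicating MDPs. In either access model, exactly one of the following cases holds.*

| Case | Condition | $N_{\mathcal C}(n)$ for large $n$ |
|---|---|---|
| (a) | $p_{\min}(\mathcal C)>0$ | at most $2^{2^{O(n)}}$ |
| (b) | $p_{\min}(\mathcal C)=0$ and $\mathcal C$ is race-free | $2^{2^{2^{\Theta(n)}}}$ |
| (c) | $\mathcal C$ has a race | $\infty$ |

*In cases (a) and (b), each formula has sample complexity polynomial in $1/\epsilon$ and $\log(1/\delta)$. If $\mathcal C$ is described with rational coefficients, it is decidable which case holds.*

Case (c) follows from Theorem 1. For the rest we use three facts of real algebraic geometry [Bochnak et al., 1998].

- **Tarski–Seidenberg.** First-order definable subsets of $\mathbb R^k$ are semialgebraic. First-order sentences with rational coefficients are decidable.
- **Curve selection.** If $x$ lies in the closure of a semialgebraic set $X$, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=x$ and $\gamma((0,1))\subseteq X$.
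- **Łojasiewicz.** A continuous semialgebraic function on a compact semialgebraic set is Hölder continuous. By extension to the closure, so is a uniformly continuous semialgebraic function on a bounded semialgebraic set.

### 5.1 Proof of Theorem 2: Lower Bound

Assume $p_{\min}(\mathcal C)=0$. We construct a short formula for a task that takes triply exponentially long. Whether the agent can finish before a rare transition occurs then depends on a triply exponentially small probability.

#### MDP Family

There are finitely many graphs and edges. So for some graph $G$ and edge $e\in G$, the members of $\mathcal C$ with graph $G$ have arbitrarily small $P(e)$. They form a semialgebraic set with a limit point $P^\circ$ satisfying $P^\circ(e)=0$.

Curve selection gives a curve in this set with $\|\gamma(\tau)-P^\circ\|=O(\tau)$ and $\gamma(\tau)(e)=\Theta(\tau^k)$, for an integer $k\ge1$. By the intermediate value theorem, for every small $p>0$ there is $P^{(p)}\in\mathcal C$ with

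$$P^{(p)}(e)=p,\qquad\|P^{(p)}-P^\circ\|=O(p^{1/k}).\tag{4}$$

#### Long Sequences

Let $n\ge4$ and $K=2^{2^n}-1$. Consider a finite sequence with entries in $\{0,\dots,2^n-1\}$. For $y$ in this range, the entries greater than $y$ cut the sequence into possibly empty segments, including a first and a last one. The sequence *passes* $y$ if every segment contains $y$.

**Lemma 5.** *The shortest sequence that passes every $y$ has length $K$.*

*Proof.* Let $a_y$ count the entries that are at least $y$. Passing $y$ gives $a_y\ge2a_{y+1}+1$. Since $a_{2^n}=0$, we get $a_0\ge K$.

Conversely, take the Zimin words $Z_0=(0)$ and $Z_{y+1}=Z_y\,(y+1)\,Z_y$. The word $Z_{2^n-1}$ has length $K$, and its entries greater than $y$ cut it into copies of $Z_y$. ∎

#### The Program

The following program does not depend on $n$. It begins at $\mathit{risk}$.

| Location | Type | Successors |
|---|---|---|
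| $\mathit{risk}$ | test of $e$ | hit: $\mathit{dead}$; miss: $\mathit{start}$ |
| $\mathit{dead}$ | choice | $\mathit{dead}$ |
| $\mathit{start},\mathit{sep},\mathit{zero},\mathit{one}$ | toss | $\mathit{pick},\mathit{risk}$ |
| $\mathit{pick}$ | choice | $\mathit{sep},\mathit{zero},\mathit{one},\mathit{ask}$ |
| $\mathit{ask}$ | choice | $\mathit{flip}$ |
| $\mathit{flip}$ | toss | $H,T$ |
| $H,T$ | choice | $\mathit{flip},\mathit{risk}$ |

An *attempt* lasts from a visit to $\mathit{start}$ until the next visit to $\mathit{risk}$, if any. During an attempt the agent writes the *letters* $\mathit{sep}$, $\mathit{zero}$ and $\mathit{one}$, and tosses may interrupt it. It *submits* the attempt by entering $\mathit{ask}$, and then reveals coins.

Each $\mathit{sep}$ defines an $n$-bit *entry*. The $i$-th most significant bit is $1$ exactly when the $i$-th following letter of the attempt exists and is $\mathit{one}$. The first $n$ coins spell a *challenge* $y$. All entries are fixed before the challenge is drawn.

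#### The Formula

Consecutive letters, and consecutive coins, are two steps apart. For $1\le i\le n$, define the entry bit, the challenge bit and a comparison:

$$x_i=\mathsf X^{2i}\mathit{one},\qquad y_i=\neg\mathit{ask}\ \mathsf U\ (\mathit{ask}\wedge\mathsf X^{2i}H),$$

$$g_i=(x_i\wedge\neg y_i)\vee\big((x_i\leftrightarrow y_i)\wedge g_{i+1}\big),\qquad g_{n+1}=\mathit{false}.$$

Then set

$$
\begin{aligned}
\mathit{eq}&=\mathit{sep}\wedge\textstyle\bigwedge_{i=1}^n(x_i\leftrightarrow y_i),\qquad \mathit{gt}=\mathit{sep}\wedge g_1,\\
\mathit{full}&=\neg\mathit{ask}\ \mathsf U\ \big(\mathit{ask}\wedge\textstyle\bigwedge_{i=1}^{3n}\mathsf X^{2i}(H\vee T)\big),\\
\mathit{pass}&=\big((\mathit{start}\vee\mathit{gt})\to\mathsf X(\neg(\mathit{gt}\vee\mathit{ask})\ \mathsf U\ \mathit{eq})\big)\ \mathsf U\ \mathit{ask},\\
\mathit{ok}&=(\neg\mathit{risk}\ \mathsf U\ \mathit{ask})\to(\mathit{full}\wedge\mathit{pass}),\\
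\mathit{done}&=\mathit{ask}\wedge\textstyle\bigwedge_{i=n+1}^{3n}\mathsf X^{2i}H,\\
\psi_n&=(\mathit{start}\to\mathit{ok})\ \mathsf U\ \mathit{done}.
\end{aligned}
$$

At the start of a submitted attempt, $\mathit{ok}$ holds exactly when at least $3n$ coins are revealed and the entries pass the challenge. Note that $\mathit{full}$ prevents $x_i$ from reading into the next attempt.

Thus $\psi_n$ requires a submission whose coins $n+1,\dots,3n$ are all $H$. That submission and all earlier ones must satisfy $\mathit{ok}$. The formula has $O(n)$ distinct subformulas and written length $O(n^2)$.

**Lemma 6.** *Let $p_-=\frac1{10}\,2^{-(n+1)K-1-2n}$ and $p_+=2^{-K/2}$. If $P(e)=p_-$, then $W_P(\psi_n)\ge9/10$. If $P(e)=p_+$, then $W_P(\psi_n)\le1/10$.*

*Proof.* For the first claim, the agent always tries to write the sequence of Lemma 5, using $(n+1)K$ letters. It then submits, reveals $3n$ coins and returns to $\mathit{risk}$. Every attempt satisfies $\mathit{ok}$, and each reaches $\mathit{done}$ with probability $\theta=2^{-(n+1)K-1-2n}$. The expected number of tests of $e$ before $\mathit{done}$ or $\mathit{dead}$ is at most $1/\theta$. So $\mathit{dead}$ comes first with probability at most $p_-/\theta=1/10$.

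For the second claim, fix any policy. The expected number of attempts is at most $1/p_+$. Call an attempt *long* if it writes at least $K$ letters, and *short* otherwise. Conditionally on the past, an attempt is long with probability at most $2^{-K}$. So some attempt is long with probability at most $2^{-K}/p_+=2^{-K/2}$.

At each short submission, draw the next $3n$ coins in advance, without showing them to the policy. By Lemma 5, the entries fail some challenge.

- Call the submission *caught* if its first $n$ coins spell a challenge that it fails. This has conditional probability at least $2^{-n}$. A caught submission violates $\mathit{ok}$, whether or not all its coins are revealed.
- Call it *lucky* if its last $2n$ coins are all $H$. This has conditional probability $2^{-2n}$.

If no attempt is long, satisfying $\psi_n$ requires a lucky submission with no caught submission before it. The expected number of short submissions, up to and including the first caught one, is at most $2^n$. So such a lucky submission occurs with probability at most $2^n\cdot2^{-2n}$.

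Altogether, $W_P(\psi_n)\le2^{-K/2}+2^{-n}\le1/10$. ∎

#### Conclusion

Apply Lemma 3 with $f=e$, and let $\phi_1=\widehat{\psi_n}$. Applying it to a program with a single toss gives a formula $\phi_0$ of constant size and optimal value $1/2$.

For large $n$, Lemma 2 applies with $P_1=P^{(p_-)}$, $P_0=P^{(p_+)}$ and $\gamma=2/5$. By Lemma 1(2) and (4), learning $\mathrm{bet}(\phi_0,\phi_1)$ with $\epsilon=\delta=1/10$ requires

$$N\ \ge\ \frac{4/5}{|S|\,\|P_0-P_1\|}\ =\ \Omega\big(2^{K/(2k)}\big).$$

The formula has size $O(n)$ and $K=2^{2^n}-1$. This proves the lower bound in case (b). ∎

### 5.2 Proof of Theorem 2: Upper Bounds

We first describe race-free semialgebraic classes. Near each limit point, all rare probabilities must follow power laws in one common scale, with coefficients that vary continuously.

**Lemma 7.** *A semialgebraic class is race-free for the generative model if and only if every point of its closure is the center of an open ball $B$ with the following property. The members of $\mathcal C\cap B$ share a graph $G$, and*

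$$P(e)=c_e(P)\,t(P)^{k_e}\qquad(e\in G,\ P\in\mathcal C\cap B).$$

*Here the $k_e$ are nonnegative integers. The scale $t(P)$ is either $1$ or $P(f)^{1/k_f}$ for an edge $f$ with $k_f>0$. The $c_e$ are uniformly continuous, with values in $[1/\kappa,\kappa]$ for some $\kappa\ge1$.*

**Lemma 8.** *A class is race-free for reinforcement learning if and only if it is race-free for the generative model and each $P(e)$ is uniformly continuous in the reinforcement-learning distance $d$. For a semialgebraic class, this implies $\|P-P'\|=O(d(P,P')^\alpha)$ for some $\alpha>0$.*

Appendix C proves both lemmas and the decidability claim.

Substitute $P(e)=c_et^{k_e}$ into (1). The value becomes

$$g(t,c)=\frac{\sum_{i\in J}w_i}{\sum_{i\in I}w_i},\qquad w_i=t^{k(u_i)}\prod_{e\text{ in }u_i}c_e,$$

where $k(u_i)$ sums the exponents along $u_i$. Regard $g$ as a function of free variables in $(0,1]\times[1/\kappa,\kappa]^G$. Draw an index $i$ with probability proportional to $w_i$. We use the bound $|\mathrm{Cov}(\mathbf 1_J,Y)|\le\mathbb E Y$ for $Y\ge0$.

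The derivative $\partial g/\partial\log c_e$ is the covariance of $\mathbf 1_J$ with the number of occurrences of $e$ in $u_i$. The absolute values of these derivatives therefore sum to at most $m$.

Let $k_*=\min_ik(u_i)$ and $\bar k=\max_ek_e$. Then
$$t\,\partial g/\partial t=\mathrm{Cov}\big(\mathbf 1_J,\ k(u_i)-k_*\big).$$
Each index with $k(u_i)>k_*$ has probability at most $\kappa^{2m}t$, by comparison with an index attaining $k_*$. Hence $|\partial g/\partial t|\le\bar km|S|^m\kappa^{2m}$. Together these bounds give

$$|g(t,c)-g(t',c')|\le m\max_e|\log c_e-\log c'_e|+\bar km|S|^m\kappa^{2m}|t-t'|.\tag{5}$$

**Case (a).** Let $\beta=p_{\min}(\mathcal C)$ and $P,P'\in\mathcal C$. For any edge $e$, take a shortest path $u$ in the graph of $P$ from $s_0$ to the source of $e$. Then $P(u)\ge\beta^{|S|}$ and

$$P(u)\,|P(e)-P'(e)|\le|P(ue)-P'(ue)|+|P(u)-P'(u)|.$$

So $\|P-P'\|=O(d(P,P'))$ in both access models.

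If $\|P-P'\|<\beta$, the graphs agree, and $|\log P(e)-\log P'(e)|\le\|P-P'\|/\beta$ on their edges. In particular $\mathcal C$ is race-free, so the three cases are disjoint.

Taking $t=t'=1$ and $c_e=P(e)$ in (5) gives (2) with $\eta=\Omega(\epsilon/m)$. By (3),

$$N_{\mathcal C}(\phi,\epsilon,\delta)=O\big(m^2\epsilon^{-2}\log(2/\delta)\big).\tag{6}$$

**Case (b).** Cover the compact closure of $\mathcal C$ by finitely many balls from Lemma 7. Any two members that are sufficiently close in norm lie in a common ball. On that ball, $t$ and the $c_e$ are semialgebraic and uniformly continuous, hence Hölder continuous.

By (5) and Lemma 8, there are constants $C,\alpha,d_0>0$, independent of $\phi$, such that

$$|V_P^\pi(\phi)-V_{P'}^\pi(\phi)|\le C^m\,d(P,P')^\alpha$$

for all $\pi\in\Pi_\phi$ whenever $d(P,P')\le d_0$. By (3),

$$N_{\mathcal C}(\phi,\epsilon,\delta)\le(2^m/\epsilon)^{O(1)}\log(2/\delta).$$

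Since $m\le2^{2^{O(|\phi|)}}$, both upper bounds follow. ∎

### 5.3 Consequences of the Theorems

**Corollary 1.** *Let $\mathcal C$ be a semialgebraic class of communicating MDPs. Then $N_{\mathcal C}(\phi,\frac1{10},\frac1{10})$ is bounded by a polynomial in the size of the smallest deterministic parity automaton for $\phi$ if and only if $p_{\min}(\mathcal C)>0$.*

*Proof.* One direction is (6). For the other, such a polynomial is at most doubly exponential in $|\phi|$, which excludes cases (b) and (c). ∎

**Corollary 2 (One unknown parameter).** *Let $\mathcal C=\{P_p:0<p<1\}$, where the MDPs share a strongly connected graph and their probabilities are polynomials in $p$. Suppose $p$ is a coordinate of $\Phi(P_p)$, for example the probability of an edge leaving $s_0$. Then case (b) holds.*

*Proof.* Each $\rho_{u,v}$ is a bounded rational function of $p$, so it extends continuously to $[0,1]$. Also $|p-p'|\le d(P_p,P_{p'})$, so the class is race-free. Finally, $p$ is a product of at most $|S|$ edge probabilities, so $p_{\min}(\mathcal C)=0$. ∎

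**Corollary 3 (A known graph).** *Let $\mathcal C$ consist of all MDPs with a given strongly connected graph $G$. Let $D=|G|-|S||A|$ be the number of free probabilities. In either access model, no samples are needed if $D=0$, case (b) holds if $D=1$, and case (c) holds if $D\ge2$.*

*Proof.* If $D=0$, the class has one member.

If $D=1$, one pair has probabilities $p$ and $1-p$, and all others are deterministic. A shortest path to that pair's state is deterministic, so Corollary 2 applies.

If $D\ge2$, choose edges $e,f\in G$ whose removal leaves every pair with a successor. Give them probabilities $(\eta,2\eta)$ in one MDP and $(2\eta,\eta)$ in another. Spread each pair's remaining mass evenly over its other edges. The distance tends to $0$ with $\eta$, while $\rho_{e,f}$ equals $1/3$ and $2/3$. ∎

**The access models differ.** In the theorem of Yang et al., a generative model does not enlarge the set of learnable formulas. Under prior knowledge it can.

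Take two states. Every action moves from $s_0$ to $s_1$ with probability $p\in(0,1/2]$, moves from $s_1$ to $s_0$ with probability $r\in[1/3,2/3]$, and otherwise stays. With a generative model, Lemma 7 applies with $t=p$, so case (b) holds. In reinforcement learning, two MDPs with the same $p$ and different $r$ are at distance $O(p)$. By Lemma 8, case (c) holds.

## 6 Directions Forward

### 6.1 Drop Communication

Without communication, race-freeness remains sufficient but is no longer necessary. In an acyclic environment with absorbing final states, for example, a rare transition cannot be retried. A general criterion would have to determine which races can be completed before the process leaves a component. We leave this open.

### 6.2 Restrict Both Formulas and Environments

Our lower bounds are worst-case over formulas, and the hard formulas are constructed for the purpose. A class with races may still permit learning a particular objective or a useful fragment of LTL.

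### 6.3 Let the State Space Grow

We fix $S$ and $A$, and our constants depend on the class. Bounds that are uniform over growing environments would need quantitative versions of Lemmas 7 and 8.

## 7 Conclusion

For communicating MDPs and formulas over states and actions, the impossibility of learning all of LTL extends to exactly the classes that have a race. Among semialgebraic classes, removing races without a minimum transition probability leaves a triply exponential sample complexity. In this setting, no other assumption on the environment can replace the usual $p_{\min}$ assumption at a comparable cost.

## A Proof of Lemma 1

(1) With a generative model, sample every pair equally often. In reinforcement learning, execute every action sequence of length $|S|$ equally often from $s_0$. By Hoeffding's inequality and a union bound, the stated number of samples estimates all coordinates of $\Phi(P)$ within $\eta/2$, with probability at least $1-\delta$. Return any $\hat P\in\mathcal C$ whose vector is within $\eta/2$ of the estimate. On this event such a member exists, since $P$ is one.

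(2) Couple the two executions with the same seed. While their histories agree they make the same query. The answers can be coupled to differ with probability at most $|S|\,\|P-P'\|$.

(3) Every subsequence has a further subsequence on which $P_j\to P$ and $P'_j\to P'$, with $d(P,P')=0$. By (2), it suffices to show that $P$ and $P'$ give the same transcript distribution. This is immediate for a generative model.

In reinforcement learning, each state reachable in $P$ ends a path $u$ from $s_0$ of length less than $|S|$ with $P(u)=P'(u)>0$. For every edge $e$ leaving that state, $P(ue)=P'(ue)$ gives $P(e)=P'(e)$. So the two MDPs agree wherever the algorithm can sample. ∎

## B Proof of Lemma 3

**Removing tosses.** Replace each toss by a choice with a single successor, which begins the following routine. Test $f$ twice, and repeat if the outcomes agree. Otherwise move to the first successor of the toss on hit–miss, and to the second on miss–hit.

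Call the new locations *hidden* and the original ones *visible*. Conditionally on any past, the routine ends almost surely and is fair. So evaluating $\psi$ on the visible locations leaves the optimal value unchanged. Number all locations $1,\dots,L$, with $1$ initial.

**Markers.** Each visit to $s_0$ writes a bit, which is $1$ if the action is $b$ and $0$ otherwise. The *marker* of location $j$ is the bit string $0\,1^{j+1}\,0$. Its start is defined by

$$M_j=s_0\wedge\neg b\wedge\bigwedge_{i=1}^{j+1}\mathrm{ret}^i(b)\wedge\mathrm{ret}^{j+2}(\neg b).$$

The marker *closes* when its last bit is written. The $M_j$ are mutually exclusive, and no marker starts strictly between the start and the close of another.

Let $M=\bigvee_jM_j$, and let $\mathit{vis}$ be the disjunction over visible $j$ only. Put $\mathrm{nxt}(\chi)=\mathsf X(\neg M\,\mathsf U\,(M\wedge\chi))$.

**Rules.** For a choice $j$, let

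$$R_j=M_j\to\mathrm{nxt}\Big(\bigvee_{k\text{ a successor of }j}M_k\Big).$$

For a test $j$ of $(s,a,s')$, with hit successor $j_1$ and miss successor $j_0$, put $z=s\wedge a$ and

$$O_j=(\mathsf Xs'\wedge\mathrm{nxt}(M_{j_1}))\vee(\neg\mathsf Xs'\wedge\mathrm{nxt}(M_{j_0})),$$

$$R_j=M_j\to\mathrm{ret}^{j+2}\big((\neg z\wedge\neg M)\ \mathsf U\ (z\wedge\neg M\wedge O_j)\big).$$

The test is thus the first play of $(s,a)$ at or after the close of the marker. The next marker must start later and report its outcome. Define

$$\mathit{obey}=M_1\wedge\mathsf{GF}\,\mathit{vis}\wedge\mathsf G\bigwedge_jR_j .$$

**Translation.** Express $\mathsf F$ and $\mathsf G$ through $\mathsf U$. Define $\psi^\circ$ by $j^\circ=M_j$, commuting with Boolean connectives, and

$$(\mathsf X\chi)^\circ=\mathsf X\big(\neg\mathit{vis}\ \mathsf U\ (\mathit{vis}\wedge\chi^\circ)\big),$$

$$(\chi_1\,\mathsf U\,\chi_2)^\circ=(\mathit{vis}\to\chi_1^\circ)\ \mathsf U\ (\mathit{vis}\wedge\chi_2^\circ).$$

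Let $\widehat\psi=\mathit{obey}\wedge\psi^\circ$. Each subformula of $\psi$ adds a bounded number of subformulas. By induction on $\psi$, a run satisfying $\mathit{obey}$ satisfies $\psi^\circ$ exactly when its sequence of visible markers satisfies $\psi$.

**The value is at least $W_P(\psi)$.** We simulate any policy of the program. Outside $s_0$, play uniformly random actions. By communication, the run then returns to $s_0$ almost surely. To enter location $j$, write its marker.

If $j$ is a test of $(s,a,s')$, wait for the first play of $(s,a)$ at or after the close. While waiting, play uniformly at random, except that two consecutive visits to $s_0$ never both use $b$. After each bit $0$, the next visit to $s_0$ is unconstrained. From there, the policy follows a shortest path to $s$ and plays $a$ with probability bounded away from zero. So the wait ends almost surely.

Once the next location is determined, begin its marker at the next visit to $s_0$. The pattern $011$ then occurs only at intended markers. Thus $\mathit{obey}$ holds almost surely, and the markers are distributed as the run of the program.

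**The value is at most $W_P(\psi)$.** Fix any policy of the environment. We construct locations $\ell_0=1,\ell_1,\dots$ from its run. Number the markers of the run from $0$, and let $\tau_i$ be the closing time of marker $i$, or $\infty$ if there is none.

Call stage $i$ *regular* if:

- all earlier stages are regular;
- $\tau_i<\infty$ and marker $i$ names $\ell_i$; and
- when $i>0$ and $\ell_{i-1}$ is a test, its test time $\sigma_{i-1}$, defined next, is less than $\tau_i$.

At a regular test stage, let $\sigma_i$ be the first time at or after $\tau_i$ at which the tested pair is played. If $\sigma_i$ is finite, the resulting state determines $\ell_{i+1}$. At a regular choice stage, let $\ell_{i+1}$ be named by the next marker, provided it exists and is a legal successor. In all other situations, use a fixed successor at a choice, and an independent coin of bias $P(e)$ at a test of $e$.

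Suppose $\ell_i$ tests $e$. The event that stage $i$ is regular with $\sigma_i=t$ is determined by the history through the action at time $t$. On this event, so are $\ell_0,\dots,\ell_i$. The next state therefore gives a hit with conditional probability $P(e)$. If none of these events occurs, the independent coin does the same.

Hence, conditionally on $\ell_0,\dots,\ell_i$, every test has the correct distribution and every choice is legal. So $(\ell_i)$ is distributed as a run of the program under some randomized history-dependent policy.

On runs satisfying $\mathit{obey}$, all stages are regular and $(\ell_i)$ is the marker sequence. The probability of $\widehat\psi$ is therefore at most $W_P(\psi)$. ∎

## C Race-Free Semialgebraic Classes

**Proof of Lemma 7.** Suppose $\mathcal C$ is race-free, and let $P^\circ$ lie in its closure. In a small ball around $P^\circ$, all members share a graph $G$. Curve selection gives an analytic curve in $\mathcal C$ that tends to $P^\circ$. For $e\in G$,

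$$\gamma(\tau)(e)=a_e\tau^{k_e}(1+o(1)),$$

with $a_e>0$ and $k_e$ a nonnegative integer.

If every $k_e$ is zero, then $P^\circ(e)>0$ for all $e\in G$. Take $t=1$ and $c_e=P(e)$ on a small enough ball.

Otherwise choose $f$ with $k_f>0$, and put $t=P(f)^{1/k_f}$ and $c_e=P(e)/t^{k_e}$. Let $u$ repeat $e$ exactly $k_f$ times, and let $v$ repeat $f$ exactly $k_e$ times. Then

$$c_e^{k_f}=\frac{\rho_{u,v}}{1-\rho_{u,v}} .$$

Along the curve this tends to $a_e^{k_f}/a_f^{k_e}\in(0,\infty)$. By uniform continuity, $\rho_{u,v}$ stays in a compact subinterval of $(0,1)$ on all members in a small enough ball. There $c_e$ is uniformly continuous and bounded away from $0$ and $\infty$.

Conversely, assume such balls exist. If $u$ or $v$ contains an edge outside $G$, then $\rho_{u,v}$ is constant on $\mathcal C\cap B$. Otherwise, cancel the smaller power of $t$ from $P(u)$ and $P(v)$. This expresses $\rho_{u,v}$ as a continuous function of $(t,c)$ on the compact set $[0,1]\times[1/\kappa,\kappa]^G$. So it is uniformly continuous on $\mathcal C\cap B$. A finite cover of the closure, with its Lebesgue number, gives uniform continuity on $\mathcal C$. ∎

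**Proof of Lemma 8.** The reinforcement-learning distance satisfies $d(P,P')\le|S|\,\|P-P'\|$. So uniform continuity in $d$ implies uniform continuity in the norm. For the empty sequence $v$, we have $\rho_{e,v}=P(e)/(1+P(e))$. Race-freeness in $d$ therefore also makes each $P(e)$ uniformly continuous in $d$. The converse follows by composing uniformly continuous maps.

Under these conditions, each $P(e)$ is a well-defined, uniformly continuous function of $\Phi(P)$. If $\mathcal C$ is semialgebraic, this function is semialgebraic on the bounded set $\Phi(\mathcal C)$. It is therefore Hölder continuous. ∎

**Decidability.** The condition $p_{\min}(\mathcal C)>0$ is a first-order sentence over the reals. So is the additional condition in Lemma 8. It remains to decide race-freeness for the generative model.

Run two searches in parallel. The first enumerates pairs $(u,v)$ and decides the first-order sentence that $(u,v)$ is a race. The second enumerates integers $\bar k$ and decides whether the condition of Lemma 7 holds at every point of the closure with all exponents at most $\bar k$. This is also a first-order sentence, since only finitely many graphs, exponents and edges $f$ are involved.

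The first search stops if there is a race. If there is none, finitely many balls from Lemma 7 cover the closure, so the second search stops. ∎
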